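# The Boundary of Tractable Theory Patching

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory patching is the task of revising designated components of a logical domain theory so that it agrees with a set of labeled examples. Argamon-Engelson and Koppel showed that the task is tractable when revisions act monotonically and can be chosen independently for each example. We weaken both conditions and prove matching hardness results. Monotonicity is replaced by a bound on the *parity width* of the theory's signed dependency graph, a parameter that is zero under their condition. Independence is replaced by conditions on the way examples share revisions. For every suitably closed class of theories specified in these terms, propositional or completely bound first-order, either our algorithm runs in polynomial time or patching is NP-complete. We also show that, unless P = NP, the earlier theorem fails when antecedent literals may be deleted. A second dichotomy determines when its conclusion can be recovered.

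## 1. Introduction

Suppose that an expert supplies a domain theory and marks some of its components as *open* to revision. Given labeled examples, we wish to correct the theory by changing only those components. Argamon-Engelson and Koppel (1998), henceforth AK, named this problem *theory patching* and asked which classes of theories make it tractable. Their main theorem (AK Theorem 4) gives a polynomial algorithm for *parity-definite* propositional theories, in which revising any given open component can only generalize the theory or can only specialize it. AK Theorem 9 transfers the result to first-order theories in which all literals have the same variable vector.

Related work studies the complexity of finding accurate revisions (Greiner, 1999), revision with queries (Goldsmith, Sloan, Szörényi, & Turán, 2004), and repairs that supply a missing query answer (Comer & Tannen, 2026). In satisfiability and inference, bounded treewidth is known to give tractability (Samer & Szeider, 2010), and in some settings to be necessary for it (Chandrasekaran, Srebro, & Harsha, 2008). Treewidth cannot describe the boundary for patching, since parity-definite theories have unbounded treewidth. The closest graph-theoretic work is that of Gollin and Wiederrecht (2023), whose *bipartite-blind treewidth* we adapt to signed graphs. We know of no earlier dichotomy for patching over structural classes of theories.

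AK's two theorems need a qualification. They are valid when the open components are clauses and propositions (or predicates), which can be revised separately for each example. Deleting an antecedent literal affects all examples at once, and we show that this makes patching NP-complete even without negation.

We prove the following.

1. A propositional theory of parity width $w$ with $k$ open literals can be patched in time $2^{k+O(w)}|\Gamma||\mathcal E|$, where $\Gamma$ is the theory and $\mathcal E$ the example set (Theorem 3). AK's theorem, qualified as above, is the case $w=k=0$.
2. On every class of signed graphs closed under topological minors, unbounded parity width makes patching NP-complete (Theorem 4).
3. For parity-definite theories with any number of open literals, a second parameter, *split distance*, separates the tractable classes from the NP-complete ones (Theorem 5).
4. The first algorithm and its dichotomy extend to completely bound first-order theories, with an exact condition on how examples share revisions (Theorems 7 and 8).

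Section 2 treats propositional theories and Section 3 treats first-order theories. The theory is always part of the input.

## 2. Propositional Theory Patching

We first define parity width and isolate two sources of hardness. Section 2.3 gives the algorithm, Section 2.4 proves that its width condition is necessary, and Section 2.5 treats theories with many open literals.

### 2.1 Defining the problem

#### 2.1.1 Theories and revisions

A **theory** $\Gamma$ is an acyclic set of clauses $p\leftarrow l_1\wedge\dots\wedge l_n$, with negation as failure and a root proposition $r$. An **example** assigns truth values to the **primitive** propositions, which head no clause. It is **covered** if it makes $r$ true.

A **patchable theory** $\langle\Gamma,\Omega\rangle$ also specifies a set $\Omega$ of open components. We use AK's unrestricted revisions:

- An open clause may be **disabled** (made false) for any chosen set of examples.
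- An open non-primitive proposition may be **disabled** (made true) for any chosen set of examples.
- An open antecedent literal may be **deleted** (made true for all examples).

Given a set $\mathcal E$ of labeled examples, the problem PPATCH asks for a **repair**, that is, revisions after which exactly the positive examples of $\mathcal E$ are covered. The answer is FAIL if none exists. We may assume that the examples are distinct. NP-completeness always refers to deciding whether a repair exists. Membership in NP is immediate, since only the choices for the given examples matter.

#### 2.1.2 Parity width

View $\Gamma$ as a circuit with an OR node for each non-primitive proposition and an AND node for each clause. A positive arc leads from each clause to its head. Each antecedent literal gives an arc from its proposition to its clause, carrying the sign of the literal. We discard nodes with no path to $r$. The sign of a path or cycle is the product of the signs along it.

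By induction on AK's definition, a component has **defined parity** exactly when all directed paths from it to $r$ have the same sign. A patchable theory is **parity-definite** if every open component has defined parity.

**Definition 1** *A node is **live** if it is reachable from an open clause or proposition by a directed path, possibly of length zero. The **signed graph** $G(\Gamma,\Omega)$ consists of the live nodes and the arcs between them, with signs kept and directions dropped.*

Parallel edges are allowed, and two of them form a cycle. A signed graph is **balanced** if it has no negative cycle (Harary, 1953). A **block** is a maximal connected subgraph with no cut vertex.

**Definition 2** *The **parity width** of a signed graph is the largest treewidth of an unbalanced block, or zero if there is none. The parity width of $\langle\Gamma,\Omega\rangle$ is that of $G(\Gamma,\Omega)$.*

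Passing to a subgraph cannot increase parity width, because an unbalanced block of the subgraph lies in an unbalanced block of the graph.

**Lemma 1** *Parity width is zero if and only if all open clauses and propositions have defined parity.*

**Proof.** Width zero means that the graph is balanced. If the open nodes have defined parity, then so do all live nodes. Label each live node by the sign of its paths to $r$. The sign of an edge is then the product of the labels of its ends, so every cycle is positive. Conversely, in a balanced graph, paths with the same ends have the same sign. □

> **Example.** Let $q_0,\dots,q_n$ be the roots of arbitrary negation-free theories that share only primitive propositions, and let all their clauses be open. Put $p_0=q_0$, add the clauses $p_i\leftarrow p_{i-1}\wedge\neg q_i$ and $p_i\leftarrow\neg p_{i-1}\wedge q_i$ for $1\le i\le n$, and take $p_n$ as root. No open component has defined parity, and the treewidth is unbounded. Yet every unbalanced block is a copy of $K_{2,3}$, so the parity width is 2.

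### 2.2 Hardness

One negative literal is enough for hardness, even in the plane.

**Theorem 1 (Hardness with one negation)** *PPATCH is NP-complete even when there is one example, no literal is open, the theory has just one negative literal, and its signed graph is simple, planar and of maximum degree at most 3.*

**Proof.** We reduce from planar monotone rectilinear 3-SAT, which is NP-complete (de Berg & Khosravi, 2012). An instance is a conjunction of $m$ *constraints*, each a disjunction of at most three literals that are all positive or all negative. It comes with a crossing-free drawing. Variables are disjoint segments of the horizontal axis. Positive constraints are horizontal segments above the axis, and negative constraints are horizontal segments below it. Vertical *legs* join each constraint to its variables.

Perturb and stretch the drawing vertically so that the constraints lie at distinct odd heights between $-2m$ and $2m$. Draw a horizontal line at each nonzero integer height in this range. Color the lines at odd positive and even negative heights red, and the others blue. Positive constraints lie on red lines, negative constraints lie on blue lines, and the colors alternate along each leg.

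*Cutting the legs.* The lines cut a leg from $x$ to a constraint at height $\pm h$ into $h$ pieces. Place variables $z_0=x,z_1,\dots,z_{h-1}$ on these pieces, and replace $x$ by $z_{h-1}$ in the constraint. Where pieces $i-1$ and $i$ meet, add the constraint $z_{i-1}\vee z_i$ if the line is red, and $\neg z_{i-1}\vee\neg z_i$ if it is blue.

Since $h$ is odd, the new constraints force $z_{h-1}\Rightarrow x$ above the axis and $\neg z_{h-1}\Rightarrow\neg x$ below it. They are satisfied by setting $z_i=x$ for even $i$ and $z_i=\neg x$ for odd $i$. Satisfiability is therefore unchanged.

*Building a planar circuit.* Send a signal, initially true, from right to left along each red line. At a crossing with $z$ below and $z'$ above, replace the current signal $u$ by

$$(u\wedge z)\vee(u\wedge z').$$

Draw this as a diamond: $u$ splits at the right corner, the AND gates occupy the bottom and top corners, and the OR gate occupies the left corner. No wires cross. At an original constraint all legs arrive from one side, so we can take their OR and conjoin it with the signal. The signal leaving a red line is true exactly when all constraints on that line hold.

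Treat blue lines dually, from left to right, starting with false and exchanging AND with OR. The signal leaving a blue line is true exactly when some constraint on it fails.

Conjoin the red signals up the left margin to obtain $p$. Disjoin the blue signals up the right margin to obtain $q$. Above the drawing, place the output $r=p\wedge\neg q$. This circuit is planar and is satisfiable exactly when the instance is. Using binary gates, and trees of one-input gates for fan-out, we make every degree at most 3.

*Forming the theory.* Make each gate a proposition, with one clause for an AND gate and one clause per input for any other gate. This only subdivides edges and adds a pendant edge at the root. Use primitive propositions for the constants true and false, and take one positive example that gives them these values. Make each variable an open proposition whose only clause has the false primitive as its body. Repairs are now precisely the satisfying assignments. □

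The use of two interlocking planar networks is in the spirit of the hardness proof for disjoint connected subgraphs by Gray, Kammer, Löffler, and Silveira (2012).

The second source of hardness needs no negation.

**Theorem 2 (Hardness with open literals)** *PPATCH is NP-complete on each of the following families, in which all antecedents are primitive and only the underlined literals are open:*

- *(a) $r\leftarrow g_i\wedge\underline{a_i}\wedge\underline{b_i}$ for $i=1,\dots,m$;*
- *(b) $r\leftarrow\underline{a_1}\wedge\dots\wedge\underline{a_m}$ and $r\leftarrow\underline{b_1}\wedge\dots\wedge\underline{b_m}$.*

**Proof.** Let $x_i$ and $y_i$ mean that $a_i$ and $b_i$, respectively, are deleted.

For (a), an example can reduce the $i$th body to any of false, $x_i$, $y_i$ and $x_i\wedge y_i$, independently for each $i$. Take a CNF formula over $v_1,\dots,v_m$ in which no disjunction mentions a variable twice. Negative examples impose $\neg(x_i\wedge y_i)$ for each $i$. Positive examples impose the disjunctions of the formula, with $x_i$ for $v_i$ and $y_i$ for $\neg v_i$. A repair gives a satisfying assignment by $v_i=x_i$. A satisfying assignment gives a repair by $x_i=v_i$ and $y_i=\neg v_i$.

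For (b), we follow the reduction of Pitt and Valiant (1988) for two-term DNF. The NP-complete problem SET SPLITTING (Garey & Johnson, 1979) asks for a two-coloring of $\{1,\dots,m\}$ in which none of a given list of sets is monochromatic. Let the example $E_S$ make $a_i$ and $b_i$ false exactly for $i\in S$. It is covered exactly when $\bigwedge_{i\in S}x_i\vee\bigwedge_{i\in S}y_i$ holds. Label each $E_{\{i\}}$ positive, and label $E_S$ negative for each listed $S$. Given a repair, coloring $i$ by the value of $x_i$ splits every listed set. Given a splitting, let $x_i$ be the color of $i$ and put $y_i=\neg x_i$. □

These theories are parity-definite, so AK Theorem 4 cannot hold with arbitrary open literals unless P = NP. Giving every proposition one argument shows the same for AK Theorem 9. The gap lies in the proof of AK Theorem 3, which infers that a set of examples is repairable from the repairability of each member. Two examples may require opposite decisions about the same literal.

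### 2.3 Determining example stability

**Theorem 3 (Propositional tractability)** *For theories of parity width $w$ with $k$ open literals, PPATCH is solvable in time $2^{k+O(w)}|\Gamma||\mathcal E|$.*

AK call an example *stable* if no revision changes its classification. The theorem rests on the following constructive test for stability.

**Lemma 2** *Suppose that no literal is open and the parity width is $w$. For one example, the attainable values of $r$, with a choice of disabled nodes attaining each, can be found in time $2^{O(w)}|\Gamma|$.*

**Proof.** We combine decomposition into independent modules (Birnbaum & Esary, 1965) with AK's extremal evaluation and with dynamic programming.

Nodes that are not live have constant values, which we compute first. If no node is live, we are done. Call true the **dominant** value of an OR node, and false that of an AND node. A node takes its dominant value exactly when it is disabled or one of its signed inputs has that value.

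The signed graph is connected. Root its tree of blocks at $r$, and let the **top** $t$ of a block $B$ be its vertex nearest to $r$. A directed path to $r$ from any other vertex of $B$ passes through $t$ and stays in $B$ until then. By acyclicity, no arc of $B$ leaves $t$.

Define the **signal** of $B$ to be the result of applying the gate of $t$ to its inputs in $B$ alone. Define the **side input** of a live node $v$ by applying its gate to the following ingredients:

- its constant inputs;
- the signals of the blocks with top $v$;
- if $v$ is open, a free bit that is dominant when $v$ is disabled.

Let $L(v)$ be the set of attainable side inputs. The ingredients depend on disjoint sets of disabling decisions. Hence $L(v)$ contains the dominant value exactly when some ingredient can take it, and contains the other value exactly when every ingredient can take that one.

We process the blocks from the leaves upward. In a block $B$ with top $t$, the side inputs of the nodes $v\ne t$ also depend on disjoint decisions. It remains to find the signals obtainable by choosing them independently from the sets $L(v)$.

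If $B$ is balanced, the signal is monotone in each side input. It increases or decreases with that input according to the common sign of the paths from $v$ to $t$. Two evaluations therefore give its maximum and minimum.

If $B$ is unbalanced, find a tree decomposition of width at most $2w+1$ in time $2^{O(w)}|B|$ (Korhonen, 2021). Put it in nice form, with each edge introduced once and each vertex forgotten once (Cygan et al., 2015, Chapter 7). A table entry gives each vertex of a bag a value and a flag. The flag records whether an arc processed so far supplies a dominant input. The transitions are as follows.

1. An introduced vertex takes either value, with its flag off.
2. An introduced arc raises the flag of its head if it supplies a dominant input.
3. A join combines entries with equal values and takes the OR of their flags.
4. On forgetting $v\ne t$, we require some $s\in L(v)$ such that $v$ has its dominant value exactly when its flag is raised or $s$ is dominant.
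5. On forgetting $t$, we require that its value is the signal being tested, and is dominant exactly when its flag is raised.

The accepted assignments are those satisfying every gate equation. By acyclicity, they are exactly the evaluations that produce the tested signal. Each table has $2^{O(w)}$ entries.

Finally, $r$ is the top of every block containing it, so $L(r)$ is the answer. Tracing the choices backward gives the nodes to disable. The block sizes sum to $O(|\Gamma|)$. □

**Proof of Theorem 3.** Try all $2^k$ sets of literals to delete. Each choice leaves a subgraph of the signed graph, so the parity width remains at most $w$. The remaining decisions are independent across examples, and Lemma 2 settles each example separately. □

### 2.4 Necessity of bounded parity width

To **switch** at a vertex is to reverse the signs of its edges. This preserves the sign of every cycle, and a balanced graph can be switched to have only positive edges. To **suppress** a vertex of degree 2 with distinct neighbors is to replace its two edges by one edge carrying the product of their signs.

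**Definition 3** *A class of signed graphs is **closed** if it is closed under isomorphism, subgraphs, switching and suppression.*

The balanced graphs form a closed class. So does every class closed under signed minors.

**Theorem 4 (Parity dichotomy)** *Let $\mathcal G$ be a closed class. For theories without open literals whose signed graphs lie in $\mathcal G$, PPATCH is solvable in polynomial time if $\mathcal G$ has bounded parity width, and is NP-complete otherwise.*

This follows from Theorems 1 and 3 and the next lemma. The lemma is a signed version of the grid theorem of Gollin and Wiederrecht (2023), and its first step is related to the even subdivisions of Thomassen (1988). We give a direct proof.

**Lemma 3** *A closed class of unbounded parity width contains every simple planar signed graph $H$ with maximum degree at most 3 and at most one negative edge.*

**Proof.** We use two facts.

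(i) For each planar graph $Z$ of maximum degree at most 3, every graph of sufficiently large treewidth contains a subdivision of $Z$. This is the excluded planar minor theorem (Robertson & Seymour, 1986), since minors of such degree can be realized as subdivisions.

(ii) In a 2-connected unbalanced graph, any two distinct vertices are joined by paths of both signs. Indeed, Menger's theorem gives disjoint paths from them to a negative cycle, and the two ways around the cycle have opposite signs.

Adding a disjoint negative edge if necessary, assume that $H$ has exactly one. By (i), a large hexagonal grid contains a subdivision of $H$. It suffices to treat that grid with one suitable edge made negative. We may therefore assume that $H$ is 2-connected. Let $e=uv$ be its negative edge.

Form an unsigned graph $W$ from a hexagon $u_1v_1u_2v_2u_3v_3$ and three copies of $H-e$, joining $u$ and $v$ in copy $i$ to $u_i$ and $v_i$, respectively. Call each copy, with its two connecting edges but without $u_i$ and $v_i$, a *wing*. The graph $W$ is planar, has maximum degree 3, and is 2-connected. It remains 2-connected when a wing is removed.

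Form $W^*$ by replacing each edge $xy$ of $W$ as follows. Take a fresh copy of $W$, subdivide one of its edges twice by vertices $x',y'$, and add the edges $xx'$ and $y'y$. Then $W^*$ is also planar with maximum degree 3. By (i), some member of the class has an unbalanced block $B$ containing a subdivision of $W^*$.

We claim that $B$ contains a balanced subdivision of $W$. If one of the inserted copies is balanced, use it. Otherwise, (ii) lets us cross each inserted copy by a path of either sign. We can then make every path representing an edge of $W$ positive. This proves the claim. Call the subdivision $W'$, and switch so that all its edges are positive.

By (ii), $B$ contains a negative path between two vertices of $W'$. Cut this path at every vertex of $W'$. Some piece $P$ is negative. It has distinct ends in $W'$, and shares no other vertex and no edge with $W'$.

One of the three subdivided wings, say wing $i$, contains neither end of $P$. Remove that wing from $W'$ and add $P$. The result is 2-connected and unbalanced, so it contains a negative path from $u_i$ to $v_i$. Together with wing $i$, this path forms a subdivision of $H$ in which only the path representing $e$ is negative. Closure puts $H$ in the class. □

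### 2.5 Many open literals

We return to parity-definite theories and allow any number of open literals.

Give each open component $c$ a Boolean input $d_c$ saying whether it is disabled or deleted. Thus an open literal $l$ becomes a gate $l\vee d_l$, an open proposition receives the input $d_c$, and an open clause receives $\neg d_c$. Consider the nodes reachable from these inputs. All other nodes are constant once an example is fixed.

Complement each of the reachable nodes whose paths to $r$ are negative, using De Morgan's laws. This gives a monotone circuit $M$, in which setting an input true generalizes the theory. The inputs belonging to clauses and propositions can be set true for positive examples and false for negative ones. Each example $E$ then leaves a monotone function $f_E$ of the literal inputs. A repair amounts to one assignment giving every $f_E$ the label of $E$.

**Definition 4** *Two open literals are **conjoined** if $M$ has directed paths from their inputs that end at the same AND gate and are otherwise disjoint. They are **disjoined** if the same holds for an OR gate. These two relations form the **interaction graph**. Its **split distance** is the least number of literals whose removal allows a partition of the rest into a set $K$ with no disjoined pair and a set $D$ with no conjoined pair.*

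Every pair is conjoined, disjoined or both, since paths to the root must meet. For tree-shaped circuits, these are the relations used to characterize read-once functions (Karchmer, Linial, Newman, Saks, & Wigderson, 1993).

Call a class of parity-definite theories **downward closed** if it contains every parity-definite theory whose interaction graph is isomorphic to a subgraph of that of a member. A subgraph may omit literals, and may omit pairs from either relation.

**Theorem 5 (Literal dichotomy)** *On a downward closed class of parity-definite theories, PPATCH is solvable in polynomial time if split distance is bounded, and is NP-complete otherwise.*

We need one lemma for each direction.

**Lemma 4** *If fixing all inputs except $x$ and $y$ makes $M$ compute $x\vee y$, then the corresponding literals are disjoined. If it makes $M$ compute $x\wedge y$, they are conjoined.*

**Proof.** Every node computes one of false, $x\wedge y$, $x$, $y$, $x\vee y$ and true. The first gate in topological order that computes $x\vee y$ must be an OR gate with one input computing $x$ and another computing $y$. Any gate computing $x$ has an input computing $x$, and likewise for $y$. Following these inputs backward gives the two disjoint paths. The second statement is dual. □

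**Lemma 5** *For each $m$, an interaction graph of sufficiently large split distance contains the interaction graph of one of the formulas*

$$\bigvee_{i\le m}(x_i\wedge y_i),\qquad \bigwedge_{i\le m}x_i\ \vee\bigwedge_{i\le m}y_i,$$

*or of one of their duals.*

**Proof.** Suppose it contains none of the four. Let $J$ be the graph of conjoined pairs. Nonadjacent pairs are disjoined, so $J$ has no induced copy of $mK_2$ (a matching of $m$ edges), $2K_m$ (two disjoint cliques), or their complements.

A graph is *split* if its vertices can be partitioned into a clique and an independent set. Every non-split graph contains an induced $2K_2$, $C_4$ or $C_5$ (Földes & Hammer, 1977). Take a maximal family of vertex-disjoint induced copies of these three graphs in $J$. We show that its size is bounded in terms of $m$.

Otherwise, Ramsey's theorem gives $2m$ copies of one such graph $F$ with the following property. For $i<j$, adjacency between vertex $a_i$ of copy $i$ and vertex $b_j$ of copy $j$ depends only on the ordered pair $(a,b)$. Each vertex $a$ of $F$ then gives a clique or an independent set $\{a_1,\dots,a_{2m}\}$.

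Since $F$ is not split, either two adjacent vertices both give independent sets, or two nonadjacent vertices both give cliques. By complementation, assume the former, with vertices $a,b$. If $a_i$ and $b_j$ are nonadjacent for all $i\ne j$, we obtain an induced $mK_2$. Otherwise, after possibly exchanging $a$ and $b$, they are adjacent for all $i<j$. Then $a_1,\dots,a_m,b_{m+1},\dots,b_{2m}$ induce the complement of $2K_m$. Both outcomes are excluded.

Removing the bounded family therefore leaves a clique $K$ and an independent set $D$ of $J$. All pairs in $K$ are conjoined, so $m$ disjoint disjoined pairs in $K$ would give the interaction graph of $\bigwedge_i(x_i\vee y_i)$. Removing a maximal set of disjoint disjoined pairs from $K$ thus removes fewer than $2m$ further literals and leaves the required partition. □

**Proof of Theorem 5.** Suppose that split distance is at most a constant $s$. Find the literals to remove by trying all sets of size at most $s$. Finding $K$ and $D$ is then a 2-SAT problem. For each assignment to the inputs of the removed literals, run the following procedure. The *best completion* for an example sets all unassigned inputs true if the example is positive, and false if it is negative.

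**PROPAGATE**

1. If some example is misclassified by its best completion, abandon this assignment.
2. If flipping one unassigned input in some example's best completion misclassifies that example, give the input its unflipped value and return to Step 1.
3. Set the unassigned inputs of $K$ false and those of $D$ true, and return the assignment.

The procedure takes polynomial time. By monotonicity, Steps 1 and 2 lose no repair.

Suppose that Step 3 misclassifies a positive example. Choose a minimal set of unassigned inputs of $K$ whose flipping in the best completion misclassifies it. As Steps 1 and 2 no longer apply, this set has two distinct members $x,y$. Make its other members false, and keep all inputs outside it as in the best completion. By minimality, the circuit now computes $x\vee y$. Lemma 4 gives a disjoined pair in $K$, a contradiction. The argument for negative examples is dual.

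Now suppose that split distance is unbounded. By Lemma 5 and downward closure, the class admits one of the four patterns for every $m$. The first two patterns are the interaction graphs of the families in Theorem 2. Their duals arise by adding a new root $r'\leftarrow\neg r$ and reversing all labels, which preserves repairability and parity-definiteness. In each case PPATCH is NP-complete. □

## 3. First-Order Theory Patching

### 3.1 Defining the problem

We consider non-recursive, function-free theories with negation as failure and root $R(x_1,\dots,x_n)$. They are **completely bound**: every variable in a clause's body occurs in its head. Facts may be ground or non-ground, and neither facts nor fact predicates are open. The head of every other clause has distinct variables as its arguments.

An example assigns constants to the root variables. Revisions are locally unrestricted in AK's sense. An open clause or predicate may be disabled for any set of instantiations of its variable vector, and an open literal may be deleted. The resulting patching problem is FPATCH.

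Define the **calls** of a theory recursively. The root atom is a call. Substituting the arguments of a call into a non-fact clause for its predicate gives a *copy* of the clause, and the atoms in the body of that copy are calls. The copies form a propositional theory $\hat\Gamma$ whose primitive propositions are the calls to fact predicates.

We count $\hat\Gamma$ as part of the input. Its size is polynomial in $|\Gamma|$ when the non-root predicates have bounded arity. The same holds for AK's **quasi-propositional** theories, in which every literal has the root's variable vector.

Associate a relation $\Delta_c$ with each open component $c$, recording where it is disabled. A clause or predicate has one **switch call** $\Delta_c(\bar t)$ for each call $P(\bar t)$ to its predicate. An open literal has a single switch call, with no arguments. The **scope** of a switch call is the set of root variables occurring in it.

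**Definition 5** *An open clause or predicate is **private** if it has exactly one switch call, whose scope contains all root variables. The switch calls of all other open components are **shared**. The signed graph and parity width of $\langle\Gamma,\Omega\rangle$ are those of $\hat\Gamma$ with only the private components open.*

Private components can be revised independently for different examples.

**Definition 6** *In the **sharing order** on shared switch calls, $A\succeq B$ if $A=B$, or if $A$ is the only switch call of its component and its scope contains that of $B$. This preorder is **nearly linear** if each element is incomparable with at most one other.*

> **Example.** Let the root be $R(x,y,z)$, and let three open predicates be called only as $P(x)$, $Q(y)$ and $S(x,y)$. The only incomparable pair comes from $P$ and $Q$, so the order is nearly linear. Opening a fourth predicate, called as $T(z)$, destroys this property.

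### 3.2 Hardness

Call a class of finite preorders **hereditary** if it is closed under isomorphism and removal of elements.

**Theorem 6 (First-order hardness)** *Suppose that a hereditary class $\mathcal S$ contains arbitrarily large preorders, or contains one that is not nearly linear. Then FPATCH is NP-complete for theories with sharing order in $\mathcal S$, even without negation, non-ground facts or private components.*

**Proof.** Membership in NP follows by guessing the instantiated switch calls and evaluating $\hat\Gamma$ on each example.

Let $S_1,\dots,S_k$ be tuples of variables from $\bar v$, and let $u$ be an additional root variable. Take open predicates $P_i$ that are false until revised, and the closed clauses

$$
\begin{aligned}
R(\bar v,u)&\leftarrow \mathit{Pos}_i(u)\wedge P_i(S_i) &&(1\le i\le k),\\
R(\bar v,u)&\leftarrow \mathit{Neg}(u)\wedge Q_1(\bar v,u)\wedge\dots\wedge Q_k(\bar v,u),\\
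Q_i(\bar v,u)&\leftarrow P_i(S_i) &&(1\le i\le k),\\
Q_i(\bar v,u)&\leftarrow \mathit{Skip}_i(u) &&(1\le i\le k).
\end{aligned}
$$

The sharing order is inclusion among the $S_i$. Give each example a fresh value of $u$, and choose the facts about that value as needed. A positive example can then impose any disjunction of its instantiated atoms $P_i(S_i)$. A negative example can impose any disjunction of their negations.

Suppose that $\mathcal S$ contains arbitrarily large preorders. By Ramsey's theorem, it contains all chains, all antichains, or all preorders whose elements are pairwise equivalent. These are realized by $S_i=(v_1,\dots,v_i)$, by $S_i=(v_i)$, and by $S_i=(v_1)$, respectively. Using the same value of $\bar v$ in every example encodes the NP-complete problem MONOTONE-SAT (Garey & Johnson, 1979) on $k$ variables.

Suppose instead that some element is incomparable with two others. Take $k=3$ and $S_1=(x)$. According as the other two elements are equivalent, strictly comparable or incomparable, take $(S_2,S_3)$ to be $((y),(y))$, $((y),(y,z))$ or $((y),(z))$. Use only examples with $y=z$. Write $X_a,Y_b,Z_b$ for the three atoms instantiated at $x=a$ and $y=z=b$. Any two of them can be forced to differ, using one positive and one negative disjunction.

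Given a 3-CNF formula, use an atom $X_\lambda$ for each literal $\lambda$. For each variable $v$, take a fresh $b$ and impose

$$X_v\ne Y_b,\qquad Y_b\ne Z_b,\qquad Z_b\ne X_{\neg v}.$$

These can be met exactly when $X_v\ne X_{\neg v}$. For each disjunction $\lambda_1\vee\lambda_2\vee\lambda_3$, take a fresh $b$ and impose

$$Y_b\ne X_{\neg\lambda_2},\qquad Z_b\ne X_{\neg\lambda_3},\qquad X_{\lambda_1}\vee Y_b\vee Z_b.$$

A repair exists exactly when the formula is satisfiable. □

### 3.3 Tractability

The algorithm recurses through nested scopes, as in the evaluation of hierarchical database queries (Dalvi & Suciu, 2007), and solves a 2-SAT instance at each level.

**Theorem 7 (First-order tractability)** *For a completely bound theory of parity width $w$, with $k$ shared switch calls in a nearly linear order, FPATCH is solvable in time $2^{k+O(w)}$ times a fixed polynomial in the input size.*

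**Proof.** Make each incomparable pair a *layer*, and each remaining call a layer by itself. If $A,A'$ are incomparable, every other call is comparable with both. By transitivity, it lies strictly above both or strictly below both. The layers can therefore be listed as $L_1,\dots,L_h$ so that $A\succeq B$ whenever $A$ is in a later layer than $B$.

Write $E\approx_jE'$ if the two examples instantiate every call in $L_1,\dots,L_j$ identically. Let $j\ge1$, and let $A$ belong to a layer after $L_j$. Then $A$ is the only switch call of its component, and its scope contains all the earlier scopes. Consequently:

(∗) An instance of $A$ is not an instance of any other call, and it arises in only one $\approx_j$-class of examples.

In the following procedure, $X$ is an $\approx_j$-class, and $\alpha$ assigns values to its ground atoms from the first $j$ layers. The procedure decides whether $\alpha$ extends to a repair for $X$.

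**SOLVE**$(j,X,\alpha)$

1. If $j=h$, apply the decisions $\alpha$ to $\hat\Gamma$. Succeed exactly when Lemma 2 finds the required root value for every example in $X$.
2. Otherwise, split $X$ into $\approx_{j+1}$-classes. Each class $Y$ has at most two ground atoms from $L_{j+1}$.
3. For each $Y$ and each assignment $\beta$ to those atoms, call SOLVE$(j+1,Y,\alpha\cup\beta)$. If the call fails, record a disjunction of at most two literals forbidding $\beta$.
4. Succeed exactly when the recorded 2-SAT instance is satisfiable.

In Step 1, fixing the shared decisions leaves a subgraph of the signed graph, and private decisions are independent across examples. The base case is therefore correct and takes time $2^{O(w)}$ times a polynomial.

For the induction step, (∗) shows that once the atoms from $L_{j+1}$ are assigned, distinct classes $Y$ have no undecided atom in common. Their extensions can be combined, so Step 4 is correct. Retaining the successful assignments yields a repair from SOLVE$(0,\mathcal E,\emptyset)$ whenever one exists.

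An example takes part in at most $2^{|L_1|+\dots+|L_j|}\le2^k$ invocations at depth $j$. This gives the time bound. □

Together, these results give the full classification.

**Theorem 8 (Patching dichotomy)** *Let $\mathcal G$ be a nonempty closed class of signed graphs, and let $\mathcal S$ be a nonempty hereditary class of preorders. For completely bound theories with signed graph in $\mathcal G$ and sharing order in $\mathcal S$, FPATCH is solvable in polynomial time if*

1. *$\mathcal G$ has bounded parity width,*
2. *the members of $\mathcal S$ have bounded size, and*
3. *every member of $\mathcal S$ is nearly linear.*

*If any of these conditions fails, FPATCH is NP-complete.*

**Proof.** Theorem 7 gives tractability. Both classes contain the empty structure. If the second or third condition fails, Theorem 6 applies, since its theories have empty signed graph.

If the first condition fails, take the hard instances from Theorem 4. Give every proposition the single argument $x$, and express the example by ground facts. All open components are then private. The signed graph is unchanged and the sharing order is empty. □

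### 3.4 Discussion

In a quasi-propositional theory, every open clause or predicate that is called is private. If the theory is also parity-definite and has no open literals, then $w=k=0$. Theorem 7 therefore contains AK Theorem 9, with the qualification of Section 2.2, and removes its restriction to ground facts. In particular, the hardness in AK Theorem 8 comes from its open literals and does not require non-ground facts.

The results also separate stability from patching. Stability is easy for all the theories in Theorems 2 and 6, because they are monotone. Their difficulty lies in reconciling the requirements of different examples.

## 4. Conclusions

Parity-definiteness is the zero level of a hierarchy of tractable classes. Among closed classes of signed graphs, that hierarchy exhausts tractability unless P = NP. Independence of revisions can also be weakened, with exact boundaries given by split distance for open literals and by the sharing order for first-order theories.

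Each dichotomy concerns classes specified by the stated structure. Classes that use further information, such as the directions of arcs, may be tractable for other reasons, and we have not classified them. Theories with variables that occur only in clause bodies also lie outside our results.
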